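# Local Stability of Online SFBD: A Sharp Criterion on the Noise-Level Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Online SFBD (Lu et al., 2025b) learns from noisy data by training a diffusion model on samples that the model itself has denoised. Its guarantees assume that the network tracks an ideal score. We determine when gradient training, with the reverse SDE as sampler, actually converges near the true score. For every data distribution with compact, infinite support, Online SFBD is locally stable for all linear models containing the true score if and only if the noise levels below the corruption level receive the likelihood weighting. Under any other bounded positive weighting, including that of EDM, some one-parameter model is repelled from the truth, whatever the number of gradient steps and the refresh schedule. Stopping the sampler at a suitable random noise level restores local stability for every nondecreasing weighting and every data distribution. For the remaining weightings, no rule that re-noises states of the sampler is stable on Gaussian data. Our local convergence bound needs error control only on the training distribution. For well-specified linear models it gives KL error $O(\log^2 n/n)$ from $n$ noisy samples and a number of clean samples independent of $n$.

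## 1 INTRODUCTION

Diffusion models (Ho et al., 2020; Song et al., 2021a) learn to denoise at many noise levels at once, and the loss must specify how much each level counts. With clean data this choice is harmless in one basic respect. If the model can represent the true score, then the true score minimizes the population loss under every weighting. Weightings are therefore tuned for sample quality (Salimans and Ho, 2022; Karras et al., 2022), and the popular ones differ from the likelihood weighting of Song et al. (2021b).

Clean data may be scarce, or withheld for reasons of privacy and copyright. This has led to methods that train on corrupted samples (Daras et al., 2024). Stochastic forward-backward deconvolution (SFBD; Lu et al., 2025a) denoises the corrupted set with the current model, retrains on the result, and repeats. Lu et al. (2025b) merge these stages into one training run, Online SFBD, in which a few gradient steps alternate with a partial refresh of a buffer of denoised samples.

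The theory of such methods takes the quality of the fit as given. Lu et al. (2025b) assume summable network errors, measured under the true diffusion rather than on the buffer. Related guarantees (Hosseintabar et al., 2025; Modi et al., 2025) also take the fitting error as an input, and Modi et al. point out the mismatch between the two distributions. Yet the error of one round shapes the training data of the next, so whether it stays small is part of the question. Lu et al. (2025b) observe that training degrades when too few gradient steps are taken, and they respond by slowing the refresh.

We analyze this feedback and show that its local stability, over all linear models, is decided by the weighting $\lambda(t)$ of the score error below the corruption level.

| Weighting $\lambda$ | Online SFBD, on data with compact infinite support | Other replay rules |
|---|---|---|
| Constant (likelihood) | Stable | Not needed |
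| Nondecreasing, not constant | Repelling | Random stopping is stable for all data |
| Any other | Repelling | All are repelling on Gaussian data |

"Stable" means local convergence for every linear model containing the true score. "Repelling" means that some such model moves away from the truth under every schedule. The table summarizes Thms 1 and 2. Thm 3 gives a quantitative local bound that also covers smooth nonlinear models, small misspecification and inexact optimizers. Sec 6 exhibits global exponential divergence for a standard loss with one trainable bias.

## 2 PRELIMINARIES

We first fix notation for the sampler, the loss and the algorithm.

**Diffusion Models.** Let $p$ be a probability distribution on $\mathbb R^d$. Put $x_t=x_0+w_t$, where $x_0\sim p$ and $w$ is a Brownian motion. Write $p_t$ for the law of $x_t$ and $s^*_t=\nabla\log p_t$. The noisy data have law $p_\tau$ for a known $\tau>0$. A score model $s$ denoises them through the reverse SDE
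$$
x_r=x_\tau+\int_r^\tau s_t(x_t)\,dt+\bar w_r,\qquad x_\tau\sim p_\tau, \tag{1}
$$
where $\bar w$ is a Brownian motion running from $\tau$ down to $0$. Let $q_r(s)$ be the law of $x_r$ in (1). For $s=s^*$, the sampler has the path law $P^*$ of the forward process (Anderson, 1982). Outside Sec 6, we assume that $s-s^*$ is bounded.

**Weightings.** Up to an additive constant, a denoising loss has the form
$$
\frac12\int\lambda(t)\,\mathbb E\Big|s_t(x_t)-\frac{x_0-x_t}{t}\Big|^2dt .
$$
The *weighting* $\lambda$ absorbs the loss weight, the distribution of $t$ and the output parameterization. The likelihood weighting is constant. The loss of $v$-prediction with the cosine schedule has $\lambda(t)\propto\sqrt t$. The default EDM loss (Karras et al., 2022) has
$$
\lambda(t)\propto\big(t+\tfrac14\big)\exp\Big(-\big(\tfrac12\log t+1.2\big)^2\big/2.88\Big). \tag{2}
$$

Outside Sec 6, $\lambda$ is a bounded positive function on $(0,\tau]$, and functions that agree almost everywhere are identified. Levels above $\tau$ do not enter (1), and they can be learned directly from the noisy data (Daras et al., 2024). Our positive results assume that these levels are fitted separately. In our negative results the model can be taken exact above $\tau$, so their treatment is immaterial.

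**Online SFBD.** The algorithm pretrains a model on a few clean samples and fills a buffer with outputs $x_0$ of (1). Each round takes $m$ gradient steps on the buffer and replaces a fraction $\gamma$ of it with new outputs. The original SFBD corresponds to $m=\infty$ and $\gamma=1$. We study the algorithm at the population level, except in Cor 1.

## 3 ONLINE SFBD AS A FEEDBACK LOOP

We place Online SFBD in a family of algorithms and derive the quadratic form that governs their stability.

**Replay Rules.** The sampler visits every level $r<\tau$, and any of its states can be stored and re-noised. A *replay rule* consists of a probability measure $\pi$ on $[0,\tau)$ and a bounded function $\omega(r,t)\ge0$ that vanishes for $t\le r$. The buffer holds pairs $(r,x_r)$ with $r\sim\pi$, so a model $s$ produces the law
$$
\rho(s)=\pi(dr)\,q_r(s)(dx).
$$
Given a stored pair $(r,x)$, draw $x_t\sim\mathcal N(x,(t-r)I)$ and set $y=(x-x_t)/(t-r)$. The loss is
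$$
\ell(s;r,x)=\frac12\int_r^\tau\omega(r,t)\,\mathbb E\big[\,|s_t(x_t)-y|^2-|s^*_t(x_t)-y|^2\,\big]dt,\qquad L_\rho(s)=\int\ell(s;\cdot)\,d\rho. \tag{3}
$$
The subtracted term keeps the integral finite and does not affect training. The rule has weighting $\lambda(t)=\int\omega(r,t)\,\pi(dr)$. Online SFBD is the rule $\pi=\delta_0$, $\omega(0,t)=\lambda(t)$.

Starting from a model $s^0$ and the buffer $\rho^0=\rho(s^0)$, round $k$ performs
$$
\rho^{k+1}=(1-\gamma_k)\rho^k+\gamma_k\,\rho(s^k),\qquad s^{k+1}=\text{result of training }s^k\text{ on }L_{\rho^{k+1}}. \tag{4}
$$
The fractions $\gamma_k\in[0,1]$ may be chosen adaptively.

**Stability.** A *linear model* is a family $s_\theta=s^*+\sum_{i=1}^N\theta_iv_i$ with bounded, linearly independent vector fields $v_i$. It describes last-layer training, or a linearized network, with the origin placed at the true parameter. A *run* is the iteration (4) in which round $k$ takes $m_k\in\{1,2,\dots,\infty\}$ gradient steps of size $\eta$, projected onto $\{|\theta|\le\bar\theta\}$.

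**Definition 1.** Both properties below are required for all sufficiently small $\eta$ and then all sufficiently small $\bar\theta$, with thresholds depending on the model.

- A rule is *stable at $p$* if, for every linear model, every run with $\sum_k\gamma_k=\infty$ has $\theta_k\to0$.
- A rule is *repelling at $p$* if, for some one-parameter linear model, every run with $\theta_0\ne0$ has $|\theta_k|\ge|\theta_0|$ for all $k$, and $|\theta_k|\to\bar\theta$ whenever $\sum_k\gamma_k=\infty$.

**The Two Halves of the Loop.** Let $\mathcal H$ be the Hilbert space of vector fields with $\|v\|^2=\int_0^\tau\mathbb E_{p_t}|v_t|^2dt$. We also use
$$
\|v\|_\lambda^2=\int_0^\tau\lambda(t)\,\mathbb E_{p_t}|v_t|^2dt,\qquad \|v\|_{\sup}^2=\int_0^\tau\|v_t\|_\infty^2\,dt .
$$
Under $P^*$, let $I_r(v)=\int_r^\tau v_t(x_t)\cdot d\bar w_t$ be the Itô integral in the direction of decreasing $t$. Put $\rho^*=\rho(s^*)$, and define three functions of $(r,x)$:
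$$
Av=\mathbb E[I_r(v)\mid x_r=x],\qquad Bv=\mathbb E[I_r(\omega(r,\cdot)v)\mid x_r=x],
$$
$$
\mathcal C(u,v)=\mathbb E\Big[\int_r^\tau\omega(r,t)\,u_t\cdot v_t\,dt\;\Big|\;x_r=x\Big].
$$

**Lemma 1.** *Let $s=s^*+v$ with $v$ bounded.*

1. *We have $\ell(s;\cdot)=\frac12\mathcal C(v,v)-Bv$, with $\int Bv\,d\rho^*=0$ and $\int\mathcal C(v,v)\,d\rho^*=\|v\|_\lambda^2$.*
2. *If $\|v\|_{\sup}\le\frac12$, then $d\rho(s)/d\rho^*=1+Av+e$, where $\|e(r,\cdot)\|_{L^2(p_r)}\le2\|v\|_{\sup}\|\mathbf 1_{t>r}v\|$.*

(Proofs are collected in Appx A.) The operator $A$ describes how a score error changes the buffer. The operator $B$ describes how a change in the buffer pulls on the model. Define
$$
\mathcal Q(u,v)=\langle u,v\rangle_\lambda-\langle Bu,Av\rangle_{L^2(\rho^*)},\qquad \mathcal Q(v)=\mathcal Q(v,v). \tag{5}
$$
The first term is the restoring force of ordinary training, and the second is the feedback.

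**Proposition 1.** *If $\mathcal Q(v)<0$ for some $v\in\mathcal H$, the rule is repelling at $p$. The feature of the repelled model can be taken smooth and compactly supported.*

Our first main result says that such a direction exists under every weighting but one.

**Theorem 1.** *Let $p$ have compact, infinite support. Online SFBD is stable at $p$ if $\lambda$ is constant on $(0,\tau]$, and repelling at $p$ otherwise.*

The theorem holds in every dimension and at every corruption level. It covers densities as well as distributions on manifolds or fractals. Some condition on the support is needed, since a point mass has $A=0$ and hence no feedback.

The repelled model contains the true score and has a strongly convex quadratic loss, and the supply of noisy data is unlimited. Training each round to convergence does not help, and neither does any adaptive choice of $\gamma_k$. Step-size control alone therefore cannot turn the conditional guarantee of Lu et al. (2025b, Prop 3) into convergence.

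## 4 STOPPED SFBD

Thm 1 appears to force a choice between stability and the weightings used in practice. For most of them, a change of replay rule gives both.

**Random Stopping.** Suppose $\lambda$ is nondecreasing. Take it left-continuous and scale it so that $\lambda(\tau)=1$. We define *Stopped SFBD* by
$$
\pi([0,t))=\lambda(t),\qquad\omega(r,t)=\mathbf 1_{t>r}. \tag{6}
$$
It has weighting $\lambda$, and it works as follows.

1. Draw $r\sim\pi$ and run the sampler from $\tau$ down to $r$ only.
2. Store $(r,x_r)$ in the buffer.
3. Train on this sample at all levels in $(r,\tau]$, with constant weight.

The only extra storage is one number per sample. For constant $\lambda$ we have $\pi=\delta_0$, which is Online SFBD.

Under (6) the operators $A$ and $B$ coincide. By the Itô isometry,
$$
\mathcal Q(v)=\int\mathbb E\,\operatorname{Var}\big(I_r(v)\mid x_r\big)\,\pi(dr)\ \ge\ 0. \tag{7}
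$$
The feedback therefore never exceeds the restoring force. Monotonicity is also necessary for any rule to achieve this on all data.

**Theorem 2.** *If $\lambda$ is nondecreasing on $(0,\tau]$, Stopped SFBD is stable at every $p$. Otherwise, every replay rule with weighting $\lambda$ is repelling at $p=\mathcal N(0,I)$.*

The weighting $\sqrt t$ is increasing. For (2), with $\sigma=\sqrt t$,
$$
\frac{d\log\lambda}{d\log\sigma}=\frac{2\sigma^2}{\sigma^2+1/4}-\frac{\log\sigma+1.2}{1.44}.
$$
Both fractions increase with $\sigma$. Comparing their endpoint values on $(0,0.3]$, $[0.3,0.5]$, $[0.5,1]$ and $[1,2]$ shows that the derivative is positive for $\sigma\le2$. Stopped SFBD thus applies to the EDM loss at the corruption levels $0.2$, $0.59$ and $1.38$ used in the benchmarks of Lu et al. (2025b).

**Relationship to Earlier Work.** Kingma and Gao (2023) showed that monotone weightings are mixtures of likelihood bounds for noise-augmented data. The rule (6) uses their decomposition. On clean data that decomposition reinterprets a loss, whereas here it changes the algorithm, because $q_r(s)$ need not be a noised version of $q_0(s)$. Treating restored samples as still noisy is also the idea behind Ambient Dataloops (Rodríguez-Muñoz et al., 2026). Thm 2 identifies a law for the remaining noise level that guarantees local stability.

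There is a close analogy with temporal-difference learning. That method converges for all linear models under on-policy weighting and can diverge under other weightings (Baird, 1995; Tsitsiklis and Van Roy, 1997). Bertrand et al. (2024) study local stability for a different loop, in which a generative model is retrained on its own unconditional samples mixed with real data.

## 5 OPTIMIZATION GUARANTEES

We now quantify the convergence of Stopped SFBD for a general model class $\mathcal S$ and a general optimizer. The case of constant $\lambda$ applies to Online SFBD itself.

**The Optimizer.** We ask only for partial progress on the current buffer. Writing $L=L_{\rho^{k+1}}$, suppose that $s^k\in\mathcal S$ and
$$
L(s^{k+1})\le L(s^k)-\beta\gamma_k\Big(L(s^k)-\inf_{\mathcal S}L\Big)+\epsilon_k \tag{8}
$$
for all $k$, where $\beta\in(0,1]$ and $\epsilon_k\ge0$.

**The Model Class.** Suppose there are $\mu\in(0,1]$ and $a\ge0$ such that, with $h=\mu/100$, every $v\in\mathcal S-s^*$ satisfies:

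- **(A1)** $\mathcal Q(v)\ge\mu\|v\|_\lambda^2-a$.
- **(A2)** $(1-h)v+hw\in\mathcal S-s^*$ for some $w$ with $\|w\|_\lambda^2\le h\|v\|_\lambda^2+a$.
- **(A3)** $\|v\|_{\sup}\le\sqrt\beta\,\mu/200$.

Here $\mu$ measures the conditioning of the class, and $a$ is its approximation error. Condition (A2) says that the class contains a step toward the truth. Condition (A3) makes the result local: $\mathcal S$ is a trust region around a good pretrained model.

**Theorem 3.** *Run Stopped SFBD under (8) and (A1)–(A3). Put $c=\beta\mu/2000$ and $\kappa_k=\sum_{i<k}\gamma_i$. For every $K$,*
$$
\|s^K-s^*\|_\lambda^2\le\frac3\mu\Big(e^{-c\kappa_K}\|s^0-s^*\|_\lambda^2+4a+\sum_{k<K}e^{-c(\kappa_K-\kappa_{k+1})}\epsilon_k\Big).
$$

By Girsanov's theorem, the left side is at least $2\int D_{\rm KL}(p_r\,\|\,q_r(s^K))\,\pi(dr)$. The errors $\epsilon_k$ are measured on the training distribution. They need not be summable, since old errors are forgotten geometrically. The dimension does not appear explicitly, although $\mu$ can be small because deconvolution is ill-posed.

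In finite dimension, (A1) and (A2) require no separate identifiability assumption.

**Proposition 2.** *For Stopped SFBD and any $p$, conditions (A1) and (A2) hold with some $\mu>0$ in the following cases.*

1. *$\mathcal S$ is a convex subset of $\tilde s+\mathcal V$ containing $\tilde s$, where $\mathcal V$ is a finite-dimensional space of bounded fields. Here $a=4\|\tilde s-s^*\|_\lambda^2$, and $\mu$ does not depend on $\tilde s$ or on the subset.*
2. *$\mathcal S=\{s_\theta\}$, with $\theta$ in a sufficiently small convex neighbourhood of $0\in\mathbb R^N$ and $s_0=s^*$. The first two $\theta$-derivatives are uniformly bounded, and the first derivatives at $0$ are linearly independent. Here $a=0$.*

**Finite Samples.** The next statement concerns a fixed linear model and a fixed $\gamma\in(0,1]$, with $\eta$ and then $\bar\theta$ sufficiently small. The expectation inside $\ell$ is evaluated exactly.

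**Corollary 1.** *Let $\lambda$ be nondecreasing. There are constants $C_0,C$ such that the following holds for $\delta\in(0,1)$, $M\ge C/\delta$ and $n\ge C$.*

*Let $\theta_0$ minimize the loss on $M$ clean samples, each noised to an independent level $r\sim\pi$. Run $K=\lceil C_0\log n\rceil$ rounds of Stopped SFBD on the ball of radius $\bar\theta$ around $\theta_0$, with any finite numbers $m_k\ge1$ of projected gradient steps. Replace each occurrence of $\rho(s^k)$ by the empirical law of $\lfloor n/(K+1)\rfloor$ stopped trajectories, started from unused noisy samples. Then, with probability at least $1-\delta$,*
$$
D_{\rm KL}\big(p\,\|\,q_0(s_{\theta_K})\big)\le\frac{C\log^2n}{\delta\,n}.
$$

The two kinds of data have separate roles. A fixed number of clean samples locates the trust region, and the noisy samples determine the final accuracy.

## 6 A SOLVABLE CASE STUDY

For Gaussian data and a trainable bias the loop is exactly linear, so we can follow it globally. We add two features of the implementation of Lu et al. (2025b). The buffer is used at all levels in $(0,T]$, where $\tau\le T\le\infty$. A fraction $\alpha<1$ of the training data is clean, which we model as exact draws from $p$.

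**Proposition 3.** *Let $p=\mathcal N(0,1)$, $s_\theta=s^*+\theta\phi(t)$ and $\psi(t)=1/(1+t)$. Assume that the integrals in*
$$
g=(1-\alpha)\,\frac{\int_0^T\lambda\phi\psi\,dt}{\int_0^T\lambda\phi^2\,dt}\int_0^\tau\phi\psi\,dt
$$
*converge absolutely, and that $g>1$. Run Online SFBD without projection, with any fixed $m\ge1$, $\gamma\in(0,1]$ and $0<\eta\le1/\int_0^T\lambda\phi^2dt$. Then $|\theta_k|$ grows exponentially from every $\theta_0\ne0$.*

**A Constant Output Can Diverge.** For standard Gaussian data, the ideal $v$-prediction network outputs zero. Let it output one trainable constant, and use the cosine schedule. This gives $\lambda=\sqrt t$, $\phi=(t(1+t))^{-1/2}$ and $T=\infty$. The three integrals equal $2$, $\pi$ and $2\sqrt{\tau/(1+\tau)}$, so
$$
g=(1-\alpha)\,\frac4\pi\sqrt{\frac{\tau}{1+\tau}} .
$$
With $\alpha=0$, training diverges as soon as $\tau>\pi^2/(16-\pi^2)\approx1.61$.

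**No Clean Fraction Protects All Models under EDM.** For the weighting (2), $Z=\int_\delta^\tau\psi^2/\lambda\,dt$ tends to infinity as $\delta\to0$. Take the bounded feature $\phi=\psi+Z^{-1/2}\mathbf 1_{(\delta,\tau)}\psi/\lambda$, and put $c_0=\int_0^T\lambda\psi^2dt$. Then
$$
g\ge(1-\alpha)\frac{c_0}{2c_0+2}\sqrt Z .
$$
Every $\alpha<1$ therefore admits a divergent model.

**Number of Gradient Steps.** In either example, add a second feature $\delta'\psi$ with $\delta'>0$. The model can now represent the score of every shifted Gaussian. The loop is still linear, and its matrix is continuous in $\delta'$. At $\delta'=0$ it has an eigenvalue above $1$ (Appx A.6). Hence, given $m_0$, a small enough $\delta'$ makes the loop unstable for all $m\le m_0$.

Now fix this $\delta'$ and let $m\to\infty$. The matrix tends to that of the exact fit, whose eigenvalues are $0$, $0$ and $1-\gamma+\gamma(1-\alpha)\tau/(1+\tau)<1$. The same model is thus unstable for small $m$ and convergent for large $m$. Lu et al. (2025b) report a similar pattern on CIFAR-10, although we do not claim that it has this cause.

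## 7 DISCUSSION

When a diffusion model trains on its own denoised samples, the weighting of noise levels determines whether the true score attracts or repels. To be stable for all linear models, Online SFBD needs the likelihood weighting. Random stopping extends stability to all nondecreasing weightings, and no replay rule extends it further for all data.

Our convergence results are local. Our instability results exhibit particular models and do not say that every network fails. We analyze the reverse SDE of Alg 1 in Lu et al. (2025b), whereas their experiments use a deterministic solver and an averaged model. We have not tested Stopped SFBD on images.

## A THEORETICAL RESULTS

### A.1 Expansions of the Loss and the Sampler

Expectations are under $P^*$. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. For $r<t$, define the contraction $E_{r,t}:L^2(p_r)\to L^2(p_t)$ by
$$
E_{r,t}f(x)=\mathbb E[f(x_r)\mid x_t=x].
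$$
Since $p_t\,E_{r,t}f=(fp_r)*\varphi_{t-r}$, the Fourier transform shows that $E_{r,t}$ is injective. Differentiating the same identity gives, with $y=(x_r-x_t)/(t-r)$,
$$
\nabla E_{r,t}f(x_t)=\mathbb E\big[f(x_r)\big(y-s^*_t(x_t)\big)\mid x_t\big]. \tag{9}
$$

Set $(J_rf)_t=\mathbf 1_{t>r}\nabla E_{r,t}f$. As $t$ decreases to $r$, the process $E_{r,t}f(x_t)$ is a martingale converging to $f(x_r)$ in $L^2$. Itô's formula therefore gives
$$
f(x_r)=E_{r,\tau}f(x_\tau)+I_r(J_rf).
$$
By the Itô isometry, $J_r:L^2(p_r)\to\mathcal H$ satisfies
$$
J_r^*J_r=\mathrm{Id}-E_{r,\tau}^*E_{r,\tau},\qquad J_r^*v=\mathbb E[I_r(v)\mid x_r]. \tag{10}
$$
Thus $Av(r,\cdot)=J_r^*v$ and $Bv(r,\cdot)=J_r^*(\omega(r,\cdot)v)$. In particular,
$$
|\mathcal Q(u,v)|\le2\|\omega\|_\infty\|u\|\|v\|. \tag{11}
$$

*Proof of Lemma 1.* We have $\frac12|s-y|^2-\frac12|s^*-y|^2=\frac12|v|^2-v\cdot(y-s^*)$. The first term contributes $\frac12\mathcal C(v,v)$ to (3). The second is integrable in $t$, because $\|y-s^*_t\|_{L^2}\le\sqrt{d/(t-r)}$. Multiplying its contribution by $f(x_r)$ and taking expectations gives $-\langle J_rf,\omega(r,\cdot)v\rangle$, by (9). So this contribution is $-Bv$. The two integrals in part 1 follow from the definitions.

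By Girsanov's theorem, the sampler has density
$$
Z_r=\exp\Big(I_r(v)-\tfrac12\int_r^\tau|v_t|^2dt\Big)
$$
with respect to $P^*$ on $[r,\tau]$. Moreover,
$$
Z_r-1-I_r(v)=\int_r^\tau(Z_t-1)\,v_t\cdot d\bar w_t .
$$
Let $D$ be the $L^2$ norm of this variable, which is finite since $v$ is bounded. As $Z$ is a martingale, $\|Z_t-1\|_{L^2}\le\|Z_r-1\|_{L^2}$ for $t\ge r$. Hence
$$
D\le\|v\|_{\sup}\|Z_r-1\|_{L^2}\le\|v\|_{\sup}\big(\|\mathbf 1_{t>r}v\|+D\big).
$$
This gives $D\le2\|v\|_{\sup}\|\mathbf 1_{t>r}v\|$. Conditioning on $x_r$ proves part 2. ∎

### A.2 Results Related to Repulsion

*Proof of Proposition 1.* By (11) and density, we may take $v$ smooth and compactly supported. For $s_\theta=s^*+\theta v$, Lemma 1 gives
$$
L_\rho(s_\theta)=\tfrac12H(\rho)\theta^2-b(\rho)\theta,\qquad H(\rho)=\int\mathcal C(v,v)\,d\rho,\qquad b(\rho)=\int Bv\,d\rho,
$$
and
$$
H(\rho(s_\theta))=\|v\|_\lambda^2+O(\theta),\qquad b(\rho(s_\theta))=\theta\big(\|v\|_\lambda^2-\mathcal Q(v)\big)+O(\theta^2).
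$$
So there is $g>1$ such that, for small $\bar\theta$ and $0\le\theta\le\bar\theta$,
$$
\tfrac12\|v\|_\lambda^2\le H(\rho(s_\theta))\le2\|v\|_\lambda^2,\qquad b(\rho(s_\theta))\ge g\,\theta\,H(\rho(s_\theta)).
$$
Take $\eta\le1/(2\|v\|_\lambda^2)$ and $\theta_0>0$. The case $\theta_0<0$ follows by replacing $v$ with $-v$.

The buffer $\rho^{k+1}$ is a mixture $\sum_{j\le k}w_j\rho(s_{\theta_j})$. As long as $\theta_0,\dots,\theta_k$ are positive, its ratio $b/H$ is at least $g$ times the average of these parameters with weights proportional to $w_jH(\rho(s_{\theta_j}))$. A projected gradient step is then
$$
\theta\mapsto\min\big\{\bar\theta,\ (1-\eta H)\theta+\eta H\cdot(b/H)\big\},\qquad \eta H\in[c_1,1],
$$
where $c_1=\eta\|v\|_\lambda^2/2$. By induction, $\theta_k\ge\theta_0$ for all $k$.

Suppose $\sum_k\gamma_k=\infty$, and let $\underline\theta=\liminf_k\theta_k>0$. The weight of any fixed round tends to zero, so $b/H\ge g\underline\theta-o(1)$. After one or more gradient steps,
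$$
\theta_{k+1}\ge\min\{\bar\theta,\ (1+c_1(g-1))\,\underline\theta\}-o(1).
$$
Taking the lower limit forces $\underline\theta=\bar\theta$. ∎

*Proof of Theorem 1.* The stable case is part of Thm 2 and is proved in Appx A.5. Suppose $\lambda$ is not constant, and scale it so that $\lambda\le1$. Write $J=J_0$ and $E_t=E_{0,t}$, and work in the space $L^2_0(p)$ of mean-zero functions. For Online SFBD,
$$
\mathcal Q(u)=\langle\lambda u,\ u-JJ^*u\rangle .
$$
We assume that $\mathcal Q\ge0$ on $\mathcal H$ and derive a contradiction. Prop 1 then completes the proof.

**Step 1: the weighting moves $Jf$ away from the range of $J$.** Choose $0<t_0<t_1<\tau$ such that $\lambda$ is not constant on $[t_0,t_1]$. Choose a bounded function $\xi$ on this interval with $\int\xi=0$ and $\int\xi\lambda=1$. For $f,f'\in L_0^2(p)$,
$$
E_{t_1}f=\int_{t_0}^{t_1}\xi(t)\,E_{t,t_1}E_t\big(\lambda(t)f-f'\big)\,dt .
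$$
By Lemma 2, the measures $p_t$ satisfy a Poincaré inequality uniformly in $t\in[t_0,t_1]$. Since $E_{t,t_1}$ is a contraction, Cauchy–Schwarz gives
$$
\|E_{t_1}f\|\le C\|\lambda Jf-Jf'\|.
$$
Let $z_f$ be the component of $\lambda Jf$ orthogonal to the range of $J$. Taking the infimum over $f'$ yields
$$
\|E_{t_1}f\|\le C\|z_f\|. \tag{12}
$$

**Step 2: testing on eigenfunctions.** For $0\le r<t$, the squared Hilbert–Schmidt norm of $E_{r,t}$ is
$$
\iint\frac{\varphi_{t-r}(y-x)^2}{p_t(y)}\,p_r(dx)\,dy=\big(4\pi(t-r)\big)^{-d/2}\int\frac{p_{(r+t)/2}(y)}{p_t(y)}\,dy .
$$
This is finite, because compact support gives $\log p_t(y)=-|y|^2/(2t)+O(1+|y|)$. Hence $E_\tau^*E_\tau$ has an orthonormal eigenbasis $(f_j)$ of $L_0^2(p)$ with eigenvalues $\varepsilon_1\ge\varepsilon_2\ge\cdots$.

Put $z=z_{f_j}$ and $u=Jf_j-z/2$. We have $J^*z=0$ and $\langle\lambda Jf_j,z\rangle=\|z\|^2$. By (10), $u-JJ^*u=\varepsilon_jJf_j-z/2$. Therefore
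$$
0\le\mathcal Q(u)=\varepsilon_j\|Jf_j\|_\lambda^2-\frac{1+\varepsilon_j}{2}\|z\|^2+\frac14\|z\|_\lambda^2\le\varepsilon_j-\frac14\|z\|^2 .
$$
With (12), this gives
$$
\|E_{t_1}f_j\|^2\le4C^2\varepsilon_j\qquad\text{for all }j. \tag{13}
$$

**Step 3: additional noise makes (13) impossible.** The space $L_0^2(p)$ is infinite-dimensional because $p$ has infinite support. Since $E_{t_1}$ is injective, its singular value decomposition $E_{t_1}e_j=\sigma_ju_j$ has $\sigma_1\ge\sigma_2\ge\dots>0$.

By Ky Fan's principle, a tail sum of the eigenvalues of a positive trace-class operator is at most the corresponding tail sum of its diagonal entries in any orthonormal basis. Applying this twice, for every $N$,
$$
\begin{aligned}
\sum_{j>N}\sigma_j^2&\le\sum_{j>N}\|E_{t_1}f_j\|^2\le4C^2\sum_{j>N}\varepsilon_j\\
&\le4C^2\sum_{j>N}\|E_\tau e_j\|^2=4C^2\sum_{j>N}\sigma_j^2\,\|E_{t_1,\tau}u_j\|^2 .
\end{aligned}
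$$
The operator $E_{t_1,\tau}$ is compact and the $u_j$ are orthonormal, so $\|E_{t_1,\tau}u_j\|\to0$. The left side is positive and finite, which gives a contradiction for large $N$. ∎

### A.3 Necessity of Monotonicity

*Proof of the second claim of Theorem 2.* Let $p=\mathcal N(0,I)$. Let $h_{j,t}$ be the normalized Hermite polynomial of degree $j$ in the first coordinate of $x/\sqrt{1+t}$, and let $\mathbf e$ be the first unit vector. For $j\ge1$, consider the fields
$$
v_t=\phi(t)\,(1+t)^{-1/2}\,h_{j-1,t}\,\mathbf e .
$$
Gaussian integration by parts and Mehler's formula give, for $f\in L^2(p_r)$,
$$
\langle J_rf,v\rangle=\langle f,h_{j,r}\rangle\,\sqrt j\int_r^\tau\phi(t)\Big(\frac{1+r}{1+t}\Big)^{j/2}\frac{dt}{1+t}.
$$
So $J_r^*v$ is a multiple of $h_{j,r}$.

From now on, use $\log(1+t)$ as the time variable, keeping the letters $r,t$ and writing $\tau'=\log(1+\tau)$. This change preserves monotonicity. We have $\|v\|^2=\int\phi^2dt$, and on these fields (5) becomes
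$$
\mathcal Q(\phi,\tilde\phi)=\int\pi(dr)\int_r^{\tau'}\omega(r,t)\,\phi(t)\Big[\tilde\phi(t)-je^{jr-jt/2}\int_r^{\tau'}e^{-jt'/2}\tilde\phi(t')\,dt'\Big]dt .
$$

Since $\lambda$ is not nondecreasing, its distributional derivative is not a nonnegative measure. So there is a smooth $\chi\ge0$, compactly supported in $(0,t_1)$ for some $t_1<\tau'$, with $\int\lambda\chi'\,dt=1$. Set
$$
\phi_0=e^{-jt/2},\qquad\phi_1=e^{jt/2}\chi' .
$$
For $\tilde\phi=\phi_0$ the bracket equals $e^{-jt/2}e^{-j(\tau'-r)}$. For $\tilde\phi=\phi_1$ it equals $\phi_1+je^{jr-jt/2}\chi(r)$. Using $\omega\ge0$, $\chi\ge0$ and (11), we obtain
$$
\mathcal Q(\phi_0)\le Ce^{-j\tau'},\qquad\mathcal Q(\phi_0,\phi_1)\ge1,\qquad|\mathcal Q(\phi_1,\phi_0)|\le Ce^{-j(\tau'-t_1)},\qquad\mathcal Q(\phi_1)\le Ce^{jt_1},
$$
with $C$ independent of $j$. For $\delta=e^{-j(\tau'+t_1)/2}$, it follows that
$$
\mathcal Q(\phi_0-\delta\phi_1)\le\delta\big(-1+3Ce^{-j(\tau'-t_1)/2}\big).
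$$
This is negative for large $j$, and Prop 1 applies. ∎

### A.4 Convergence of Stopped SFBD

The proof views training and refreshing as approximate partial minimizations of one function, in the spirit of Neal and Hinton (1998).

*Proof of Theorem 3.* In this proof, $\|\cdot\|$ means $\|\cdot\|_\lambda$ for vector fields and the $L^2(\rho^*)$ norm for functions. Under (6), $B=A$ and
$$
\|Av\|\le\|v\|,\qquad\|\mathcal C(u,v)\|\le\|u\|_{\sup}\|v\|.
$$
The second bound is Cauchy–Schwarz along each path. The form $\mathcal Q$ is symmetric, with $0\le\mathcal Q(v)\le\|v\|^2$. Let $\varrho=\sqrt\beta\,h/2$ be the bound in (A3).

**The Lyapunov function.** Write a buffer as $\rho=(1+f)\rho^*$, and put $f_v=Av-\frac12\mathcal C(v,v)$. By Lemma 1,
$$
L_\rho(s^*+v)=\tfrac12\|v\|^2-\langle f,f_v\rangle .
$$
Define
$$
W(v,f)=L_\rho(s^*+v)+\tfrac12\|f\|^2+\tfrac a2=\tfrac12\|f-f_v\|^2+U(v),
$$
where $U(v)=\frac12(\|v\|^2-\|f_v\|^2+a)$. Put $Q_a=\mathcal Q(v)+a$. By (A1), $Q_a\ge100h\|v\|^2$. Since $\|f_v-Av\|\le\varrho\|v\|/2$, the quantities $\|f_v\|^2$ and $\|Av\|^2$ differ by at most $h\|v\|^2$. Hence
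$$
0.49\,Q_a\le U(v)\le0.51\,Q_a. \tag{14}
$$

Fix a round. Let $v=s^k-s^*$ and $\gamma=\gamma_k$, and let $f,f'$ correspond to $\rho^k,\rho^{k+1}$. Write $G=\frac12\|f-f_v\|^2$, $G'=\frac12\|f'-f_v\|^2$ and $W_k=W(v,f)$.

**Refreshing.** By Lemma 1, $d\rho(s^k)/d\rho^*-1$ is within $\frac52\varrho\|v\|$ of $f_v$. Half the square of this distance is at most $\beta h^2\|v\|^2\le0.01\beta hQ_a$. By convexity,
$$
G'\le(1-\gamma)G+0.01\,\gamma\beta hQ_a. \tag{15}
$$

**Training.** Let $L=L_{\rho^{k+1}}$ and $\Gamma=L(s^k)-\inf_{\mathcal S}L\ge0$. Take $w$ from (A2), and set $u=w-v$, $v'=v+hu$ and $z=f'-Av$. Expanding the loss gives
$$
L(s^*+v')-L(s^*+v)=h\mathcal Q(v,u)+\tfrac{h^2}2\|u\|^2-h\langle z,Au\rangle+\tfrac h2\langle f',\mathcal C(v+v',u)\rangle .
$$
By (A3), the last term is at most $h\varrho(\|v\|+\|z\|)\|u\|$. Since $\varrho\le h\le1$, Young's inequality bounds the right side by
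$$
h\mathcal Q(v,u)+2h^2\|u\|^2+\|z\|^2+\tfrac{h^2}2\|v\|^2 .
$$
The terms satisfy
$$
\mathcal Q(v,u)\le-\tfrac12\mathcal Q(v)+\tfrac12\big(h\|v\|^2+a\big),\qquad\|u\|^2\le4\|v\|^2+2a,\qquad\|z\|^2\le4G'+h^2\|v\|^2 .
$$
As $s^*+v'\in\mathcal S$, we conclude that
$$
\Gamma\ge\tfrac h2\mathcal Q(v)-10h^2\|v\|^2-ha-4G'\ge0.4\,hQ_a-1.5\,ha-4G'. \tag{16}
$$

**One round.** By (8), $W_{k+1}\le W_k+(G'-G)-\beta\gamma\Gamma+\epsilon_k$. Use $\Gamma\ge\Gamma/8$, then (16), then (15):
$$
\begin{aligned}
W_{k+1}&\le W_k+(G'-G)+\tfrac\gamma2G'-0.05\,\beta\gamma hQ_a+0.2\,\beta\gamma ha+\epsilon_k\\
&\le W_k-\tfrac\gamma2G-0.035\,\beta\gamma hQ_a+0.2\,\beta\gamma ha+\epsilon_k .
\end{aligned}
$$
By (14), $W_k\le G+0.51\,Q_a$. Since $c=0.05\beta h$, we obtain
$$
W_{k+1}-4a\le(1-c\gamma_k)(W_k-4a)+\epsilon_k .
$$
The initial buffer is $\rho(s^0)$, so initially $G\le0.01\,Q_a$ and $W_0\le0.52\,Q_a\le\|s^0-s^*\|^2+a$. By (A1) and (14), $\mu\|s^K-s^*\|^2\le3W_K$. Iterating the last display proves the theorem. ∎

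### A.5 Parametric Models and Finite Samples

*Proof of Proposition 2.* We first show that $\mathcal Q(v)=0$ implies $\|v\|_\lambda=0$. If $\mathcal Q(v)=0$, then by (7), for $\pi$-almost every $r$ there is $f$ with $I_r(v)=f(x_r)$. Thus
$$
E_{r,\tau}f=\mathbb E[I_r(v)\mid x_\tau]=0 .
$$
Injectivity gives $f=0$, and so $\mathbf 1_{t>r}v=0$ in $\mathcal H$. Integrating over $r$ gives $\|v\|_\lambda=0$. By compactness of the unit sphere, each finite-dimensional space $\mathcal V$ has some $\mu_0\in(0,1]$ with $\mathcal Q\ge\mu_0\|\cdot\|_\lambda^2$ on $\mathcal V$.

The function $\sqrt{\mathcal Q}$ is a seminorm dominated by $\|\cdot\|_\lambda$. So if $v=u+\tilde v$ with $u\in\mathcal V$, then $\sqrt{\mu_0}\,\|v\|_\lambda\le\sqrt{\mathcal Q(v)}+2\|\tilde v\|_\lambda$. Squaring gives
$$
\mathcal Q(v)\ge\tfrac{\mu_0}2\|v\|_\lambda^2-4\|\tilde v\|_\lambda^2. \tag{17}
$$
In case 1, take $\tilde v=w=\tilde s-s^*$ and $\mu=\mu_0/2$.

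In case 2, let $\mathcal V$ be the span of the first derivatives at $0$. Then $v=s_\theta-s^*$ has norm comparable to $|\theta|$, and its Taylor remainder $\tilde v$ is $O(|\theta|^2)$. For small $\theta$, (17) gives (A1) with $\mu=\mu_0/4$ and $a=0$. Taylor's formula also gives
$$
s_{(1-h)\theta}-s^*=(1-h)v+O(h|\theta|^2),
$$
which implies (A2) for small $\theta$. ∎

*Proof of the first claim of Theorem 2.* For a linear model, Prop 2 gives (A1) and (A2) with $a=0$. Let $\Sigma=(\langle v_i,v_j\rangle_\lambda)_{ij}$, which is positive definite. By Lemma 1, the Hessian of $L_{\rho^k}$ is $\Sigma+O(\bar\theta)$, uniformly in $k$. It therefore lies between $\Sigma/2$ and $2\Sigma$ for small $\bar\theta$.

For small $\eta$, Lemma 3 gives (8) with $\epsilon_k=0$ and a constant $\beta$ independent of $\bar\theta$. Decreasing $\bar\theta$ gives (A3). Thm 3 then shows that $\theta_k\to0$ whenever $\sum_k\gamma_k=\infty$. ∎

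*Proof of Corollary 1.* By Lemma 1, the loss of one stored pair is $\frac12\theta^\top H\theta-b\cdot\theta$, where $H_{ij}=\mathcal C(v_i,v_j)$ and $b_i=Av_i$. The matrix $H$ is bounded. Each $b_i$ is a conditional expectation of an Itô integral with bounded integrand, so $b_i\in L^4(\rho^*)$. By Lemma 1 and Cauchy–Schwarz, $(H,b)$ has uniformly bounded second moments under $\rho(s_\theta)$ for $|\theta|\le2\bar\theta$.

The noised clean samples have law $\rho^*$, under which $(H,b)$ has mean $(\Sigma,0)$. Chebyshev's inequality gives $\Pr(|\theta_0|>\bar\theta)=O(1/M)$, which is at most $\delta/2$ for a suitable $C$. Condition on a value of $\theta_0$ with $|\theta_0|\le\bar\theta$. The trust region then contains $0$ and lies in $\{|\theta|\le2\bar\theta\}$.

Let $\rho^k$ be the population buffer (4) along the realized iterates. Given the past, the error of each batch mean of $(H,b)$ has second moment $O(K/n)$. By a union bound, with probability at least $1-\delta/2$ all $K+1$ squared errors are $O(K^2/(\delta n))$. The error of the empirical buffer is a convex combination of batch errors. On this event, every gradient used is therefore within $\zeta$ of the gradient of $L_{\rho^k}$, with $\zeta^2=O(K^2/(\delta n))$.

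As in the preceding proof, (A1)–(A3) hold with $a=0$, and Lemma 3 gives (8) with $\epsilon_k=O(\zeta^2)$. For $C_0\ge1/(c\gamma)$, Thm 3 yields
$$
\|s_{\theta_K}-s^*\|_\lambda^2=O\big(\log^2n/(\delta n)\big).
$$
The norms $\|\cdot\|$ and $\|\cdot\|_\lambda$ are equivalent on the span of the $v_i$. Girsanov's theorem gives $D_{\rm KL}(p\,\|\,q_0(s))\le\frac12\|s-s^*\|^2$, which completes the proof. ∎

### A.6 The Gaussian Case

*Proof of Proposition 3.* Here $s_t^*(x)=-\psi(t)x$. Consider any perturbation $v(t)$ that does not depend on $x$. If the training data have mean $\bar x$, the loss is
$$
\int_0^T\lambda\big(\tfrac12v^2-\bar x\,\psi v\big)\,dt
$$
up to a constant. Taking means in (1) and solving the resulting linear equation shows that the sampler's output has mean $\int_0^\tau\psi v\,dt$.

Now let $v=\theta\phi$, and let $b_k$ be the minimizer of the loss for the buffer $\rho^k$ mixed with clean data. With $\nu=1-(1-\eta\int_0^T\lambda\phi^2dt)^m\in(0,1]$,
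$$
b_0=g\theta_0,\qquad b_{k+1}=(1-\gamma)b_k+\gamma g\theta_k,\qquad\theta_{k+1}=(1-\nu)\theta_k+\nu b_{k+1}.
$$
The matrix of this recursion is nonnegative. Its characteristic polynomial takes the value $\gamma\nu(1-g)<0$ at $1$, so it has an eigenvalue above $1$.

By symmetry, assume $\theta_0>0$. The initial vector is strictly positive, so its iterates grow exponentially in norm. Since $\theta_k\ge\nu b_k$ for $k\ge1$, so does $\theta_k$. ∎

### A.7 Auxiliary Results

**Lemma 2** (Bardet et al., 2018). *If $p$ is supported in a ball of radius $R$, then for every $t>0$ and every smooth $f\in L^2(p_t)$,*
$$
\operatorname{Var}_{p_t}(f)\le t\,e^{4R^2/t}\;\mathbb E_{p_t}|\nabla f|^2 .
$$

The next estimate is standard, and we include its short proof.

**Lemma 3.** *Let $F$ be $\sigma$-strongly convex with $\Lambda$-Lipschitz gradient, and let $F_*$ be its minimum over a closed convex set. Take $m\ge1$ projected gradient steps of size $\eta\le1/(2\Lambda)$ from a feasible $\theta$, with gradient errors at most $\zeta$. The result $\theta'$ satisfies*
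$$
F(\theta')-F_*\le(1-\eta\sigma/8)\big(F(\theta)-F_*\big)+16\zeta^2/\sigma .
$$

*Proof.* One step with inexact gradient $\hat g$ gives the feasible point $\theta^+$ that minimizes $\hat g\cdot(y-\theta)+|y-\theta|^2/(2\eta)$ over $y$. Smoothness, Young's inequality and convexity give, for every feasible $y$,
$$
F(\theta^+)\le F(\theta)+\hat g\cdot(\theta^+-\theta)+\frac{|\theta^+-\theta|^2}{2\eta}+\eta\zeta^2\le F(y)+\frac{|y-\theta|^2}{\eta}+2\eta\zeta^2 .
$$
Let $\theta_*$ be the minimizer, and take $y=\theta+\frac{\eta\sigma}4(\theta_*-\theta)$. Since $\frac\sigma2|\theta-\theta_*|^2\le F(\theta)-F_*$,
$$
F(\theta^+)-F_*\le(1-\eta\sigma/8)\big(F(\theta)-F_*\big)+2\eta\zeta^2 .
$$
Iterating and summing the geometric series proves the claim. ∎
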